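\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\WAD}{\textsc{MinWAllDiff}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\begin{frontmatter}
\title{Anytime filtering with linear programming reduced costs\\
(a sharp guarantee for totally unimodular constraints)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A global constraint with assignment costs and an ideal linear formulation can be made arc-consistent with one dual solution per variable, and that many may be needed. We determine how much filtering can be guaranteed with far fewer. For every totally unimodular formulation with $m$ rows, $k$ optimal dual solutions drawn among $O(m)$ candidates give at least \emph{half} of the exact reduced cost of all but $O(m^2/k)$ distinct columns. A similar statement holds for all linear relaxations with two nonzero entries per column, ideal or not.

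For the minimum weight alldifferent constraint on $n$ variables the guarantee is optimal, even among strategies that use any relaxation and re-solve after each removal. For $K\ge2$ and $k\le n/(10K^2)$, the best $k$ dual solutions leave, in the worst case, $\Theta(n^2/(kK))$ values whose exact reduced cost exceeds $K$ times the optimality gap. For $K<2$, it can take $\Omega(n)$ dual solutions to remove any fixed fraction of these values. As an application, full arc-consistency is obtained from an optimal primal-dual pair in expected time $O(n^2\log n+nN_2)$ instead of $O(n^3)$, where $N_2$ is the number of values that would be consistent if the gap were doubled.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Reduced cost filtering removes a value when its reduced cost is larger than the gap between the upper bound and the optimum of a linear program \citep{focacci1999}. It is cheap, but its outcome depends on the dual solution at hand. How to explore the dual space in order to filter more was raised by \citet{sellmann2004}. Practical answers include optimizing the choice of the dual solution \citep{bajgiran2017} and collecting several of them \citep{delima2023,yamagishi2026}.

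Complete filtering, that is Arc-Consistency (AC), is understood for constraints with an ideal formulation. Without costs, one linear program suffices \citep{german2017}. With costs, \citet{claus2022} show that $n$ dual solutions, one per variable, provide all the \emph{exact} reduced costs, and that $n$ can be necessary. This extends a result of \citet{claus2020} for the minimum weight alldifferent constraint (\WAD). The dedicated algorithms of \citet{regin2002} and \citet{sellmann2002} likewise compute $n$ shortest path trees, which takes cubic time on dense domains. As this is often too slow, \citet{claus2022} advocate anytime propagators, which are stopped after a few dual solutions. They leave open which dual solutions to use and what has been achieved when the propagator stops.

We answer both questions, in three steps. Firstly, we prove that a few dual solutions give half of the exact reduced cost of most values. For \WAD, $2t$ random dual solutions miss on average at most $2n/(t+2)$ values of each domain (Theorem~\ref{th:wad}). The main result (Theorem~\ref{th:tu}) gives a guarantee of the same order for \emph{every} totally unimodular formulation. The dual solutions are optima for objectives that depend on the matrix alone, and one family serves all upper bounds at once. With a smaller constant than one half, the guarantee extends to non-ideal relaxations such as that of generalized assignment (Theorem~\ref{th:two}), and to side constraints (Corollary~\ref{cor:side}). It fails for ideal formulations in general (Property~\ref{pr:ideal}).

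Secondly, we show that both the constant one half and the number of missed values are best possible (Theorems~\ref{th:half} and~\ref{th:rate}). These bounds allow the propagator to re-solve on the reduced domains after each removal, which the lower bound of \citet{claus2022} does not.

Thirdly, we obtain an AC algorithm for \WAD{} whose running time is near-quadratic unless many values are within twice the gap (Theorem~\ref{th:algo}).

Our dual solutions come from distances to and from one node, as do the landmark bounds of \citet{goldberg2005}. \citet{schmied2024} use landmarks for the opposite purpose of proving values consistent, with the same worst case as R\'egin's algorithm. The counting argument of Section~\ref{sec:analysis}, a tournament on the successors of a node, is due to \citet{chechik2021} in the context of directed girth approximation; see also \citet{harbuzova2024}. Their rule deletes an arc that can be bypassed, even if it lies on a shortest cycle, so it is not a filtering rule. What is new here is that reduced costs define such a tournament (Property~\ref{pr:tournament}), and that this carries over to linear programs which are not shortest path problems. As for running times, let $N_K$ be the number of values within $K$ times the gap. The roundtrip distance estimates of \citet[Theorems 1.4 and 1.7]{chechik2026} imply AC in time $\tilde O(n^{7/3}+nN_2)$ or $\tilde O(n^2+nN_3)$. Theorem~\ref{th:algo} improves on both.

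Section~\ref{sec:prelim} sets the notation and Section~\ref{sec:analysis} treats distances and \WAD. Section~\ref{sec:tu} proves the main theorem and Section~\ref{sec:nonideal} turns to non-ideal relaxations. The lower bounds are in Section~\ref{sec:lower} and the algorithm is in Section~\ref{sec:algo}.

\section{Preliminaries on reduced costs}
\label{sec:prelim}

Let $A$ be a matrix with $m$ rows and columns $a_e$, $e\in E$. We consider
$$(\mathcal P)\qquad z^*=\min\{cx : Ax=b,\ x\ge0\}.$$
Inequalities are brought to this form with slack variables, and redundant rows can be deleted. Both operations preserve total unimodularity. The reduced cost of column $e$ in a dual solution $u$ is $r_e(u)=c_e-ua_e$. Let $E_0$ be the support of an optimal solution of $(\mathcal P)$. By complementary slackness, the set of optimal dual solutions is
\begin{equation}\label{eq:U}
\U=\{u : r_e(u)\ge0\ \ \forall e\in E,\quad r_e(u)=0\ \ \forall e\in E_0\}.
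\end{equation}

\begin{assumption}\label{as}
$(\mathcal P)$ has an optimal solution, and each variable is positive in some feasible solution.
\end{assumption}

As in \citet{claus2022}, this means that the constraint without costs has already been filtered. Since $r(u)x=cx-z^*$ for $u\in\U$ and $x$ feasible, the reduced costs are bounded on $\U$. Hence $\U$ is a polytope once redundant rows are deleted. We set
$$R_e=\max_{u\in\U}r_e(u).$$

Suppose that $(\mathcal P)$ is an \textbf{ideal} formulation of a constraint: each variable-value pair, or \textbf{value} for short, has a 0/1 variable $x_e$, and the feasible region is the convex hull of the solutions. Then $z^*+R_e$ is the least cost of a solution that uses $e$ \citep[Properties 1 and 3]{claus2022}, and $R_e$ is called the \textbf{exact reduced cost}. Let $\overline Z\ge z^*$ be the upper bound on the cost and let $\Delta=\overline Z-z^*$ be the \textbf{gap}. A value is inconsistent when $R_e>\Delta$. For $K\ge1$ we call it \textbf{$K$-inconsistent} when $R_e>K\Delta$.

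\begin{definition}[Covered column]
A family of optimal dual solutions \textbf{$\alpha$-covers} the column $e$ if one of its members satisfies $r_e(u)\ge\alpha R_e$.
\end{definition}

The complete families of \citet{claus2022} are those that $1$-cover all values. A $K$-inconsistent value that is $\frac1K$-covered has a reduced cost above $\Delta$, so it is removed.

\begin{example}[\WAD]\label{ex:wad}
The variables $X_1,\dots,X_n$ take distinct values in $\{1,\dots,n\}$, and $(\mathcal P)$ is the assignment problem. Number the values so that the identity is optimal. Fix an optimal dual solution $(u^1,u^2)$ and put $\ell_{ij}=c_{ij}-u^1_i-u^2_j\ge0$. The \textbf{residual graph} has nodes $1,\dots,n$, and an arc $ij$ of length $\ell_{ij}$ for each $j\in D(X_i)$, $j\ne i$.

Assignments correspond to sets of disjoint cycles, and the cost of an assignment is $z^*$ plus their total length. So $R_{ii}=0$ and $R_{ij}=\ell_{ij}+d(j,i)$, where $d$ is the distance. If $p_j-p_i\le\ell_{ij}$ on all arcs, then $(u^1-p,u^2+p)$ is an optimal dual solution with reduced costs $\ell_{ij}+p_i-p_j$.
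\end{example}

\section{Analysis}
\label{sec:analysis}

We first isolate the structure to which all our upper bounds will be reduced.

\begin{definition}[Distance system]
A \textbf{distance system} consists of a finite set $V$ of nodes, a function $\delta:V\times V\to\R$, and a set of arcs between distinct nodes. We require $\delta(i,i)=0$ and $\delta(i,h)\le\delta(i,j)+\delta(j,h)$. Parallel arcs are allowed, and an arc $e$ from $i$ to $j$ has a length $\ell_e\ge\delta(i,j)$. A \textbf{potential} is a vector $p$ with $p_j-p_i\le\delta(i,j)$ for all $i,j$. The \textbf{slack} and the \textbf{range} of $e$ are
$$\sigma_e(p)=\ell_e+p_i-p_j,\qquad \rho_e=\ell_e+\delta(j,i).$$
\end{definition}

Every potential satisfies $0\le\sigma_e(p)\le\rho_e$. A digraph with nonnegative lengths gives a distance system by taking $\delta=\min\{d,T\}$, for any $T\ge0$. By the triangle inequality, each node $s$ defines two potentials
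$$p^s_i=\delta(s,i),\qquad q^s_i=-\delta(i,s).$$
An ordered pair $(i,j)$ carrying at least one arc is a \textbf{link}. We say that $s$ \textbf{serves} the link if each of its arcs $e$ has slack at least $\rho_e/2$ in $p^s$ or in $q^s$.

\begin{property}[Two links with the same tail]\label{pr:tournament}
The node $j$ serves every link $(i,j)$. If $(i,j)$ and $(i,h)$ are distinct links, then $h$ serves $(i,j)$ or $j$ serves $(i,h)$.
\end{property}

\begin{proof}
Lengthening an arc increases its slack and its range by the same amount. It is therefore enough to consider a shortest arc $e$ of $(i,j)$ and a shortest arc $f$ of $(i,h)$. The first claim holds because $\sigma_e(p^j)=\rho_e$. For the second, assume by symmetry that $\rho_f\ge\rho_e$. Then
\begin{align*}
\sigma_e(p^h)+\sigma_f(q^j)
&=\big(\ell_e+\delta(h,i)-\delta(h,j)\big)+\big(\ell_f-\delta(i,j)+\delta(h,j)\big)\\
&=\rho_f+\ell_e-\delta(i,j)\ \ge\ \rho_f\ \ge\ \tfrac12\rho_e+\tfrac12\rho_f.
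\end{align*}
Thus $\sigma_e(p^h)\ge\rho_e/2$ or $\sigma_f(q^j)\ge\rho_f/2$.
\end{proof}

The next lemma is a variant of the sampling argument of \citet{chechik2021}. The tournament may change at each step, which will be needed in Section~\ref{sec:algo}.

\begin{lemma}[Random elimination]\label{le:sample}
Draw the $\nu$ elements of a set $S$ in uniformly random order. Let $S\supseteq F_0\supseteq F_1\supseteq\dots\supseteq F_\nu$, where $F_t$ is determined by the first $t$ draws. After $t$ draws, say that $s$ eliminates $j\in F_t$ if drawing $s$ next would give $j\notin F_{t+1}$. Suppose that each undrawn element of $F_t$ eliminates itself, and that of any two such elements one eliminates the other. Then $F_\nu=\emptyset$ and
$$\E|F_t|\le\frac{2\nu}{t+2}.$$
\end{lemma}

\begin{proof}
By induction $F_t$ contains no drawn element, so $F_\nu=\emptyset$. Condition on the first $t$ draws and let $D=|F_t|$. Each element of $F_t$ is drawn next with probability at least $1/\nu$. Summed over these $D$ choices, the number of eliminations is at least $D+\binom D2\ge D^2/2$. Put $a_t=\E|F_t|$. By Jensen's inequality, $a_{t+1}\le a_t-a_t^2/(2\nu)$. Hence $1/a_{t+1}\ge1/a_t+1/(2\nu)$ as long as $a_{t+1}>0$. The bound follows from $a_0\le\nu$.
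\end{proof}

\begin{corollary}\label{cor:sample}
Consider distance systems on disjoint node sets, with $\nu$ nodes in total, and draw $t$ distinct nodes uniformly at random. For each node $i$, the expected number of links $(i,j)$ served by no drawn node is at most $2\nu/(t+2)$. If $t=\nu$, all links are served.
\end{corollary}

\begin{proof}
Let $F_t$ be the set of heads of these links. By Property~\ref{pr:tournament}, Lemma~\ref{le:sample} applies.
\end{proof}

Accuracy can then be traded for a smaller family.

\begin{property}[Averaging]\label{pr:avg}
Let $K\ge2$, $k\ge1$, $g=\lfloor K/2\rfloor$ and $t=\min\{\nu,\lfloor kg/2\rfloor\}$. From any $2t$ optimal dual solutions one can form $k$ optimal dual solutions that $\frac1K$-cover all the columns $\frac12$-covered by the former. Moreover, either $t=\nu$ or
$$\frac{2\nu^2}{t+2}\le\frac{16\nu^2}{kK}.$$
\end{property}

\begin{proof}
Split the solutions into at most $k$ groups of size at most $g$, and take the mean of each group. The means belong to $\U$. Reduced costs are nonnegative, so a mean retains at least a fraction $1/g\ge2/K$ of each reduced cost in its group. If $t<\nu$, then $t+2\ge kg/2\ge kK/8$.
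\end{proof}

\begin{theorem}[Anytime guarantee for \WAD]\label{th:wad}
Draw $t$ distinct nodes $s$ of the residual graph at random, and take the $2t$ dual solutions given by $p^s$ and $q^s$. In each domain, the expected number of values that are not $\frac12$-covered is at most $2n/(t+2)$. For all $K\ge2$ and $k\ge1$, some $k$ optimal dual solutions $\frac1K$-cover all but $16n^2/(kK)$ values.
\end{theorem}

\begin{proof}
Take $\delta=\min\{d,T\}$ with $T$ above all finite distances. By Example~\ref{ex:wad}, potentials give optimal dual solutions and slacks are their reduced costs. Each arc lies on a cycle by Assumption~\ref{as}, so $\rho_{ij}=R_{ij}$. Apply Corollary~\ref{cor:sample} and Property~\ref{pr:avg} with $\nu=n$.
\end{proof}

\begin{example}[continued: an instance needing $n$ dual solutions]\label{ex:claus}
The lower bound of \citet{claus2022} uses $c_{ij}=0$ for $i\ge j$ and $c_{ij}=1$ otherwise. All off-diagonal values have $R_{ij}=1$. Those with $i<j$ are exact in the zero dual solution. For $i>j$, the reduced cost in $p^s$ equals $1$ when $j\le s<i$. A complete family has $n$ members, yet $t$ evenly spaced nodes miss only $O(n^2/t)$ values.
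\end{example}

\section{Totally unimodular formulations}
\label{sec:tu}

A totally unimodular matrix need not come from a network, and its dual solutions need not be potentials on a graph. We show that its columns can nevertheless be distributed among distance systems with $O(m)$ nodes in total, in such a way that every potential extends to a dual solution.

\begin{theorem}[Anytime guarantee for totally unimodular formulations]\label{th:tu}
Let $A$ be totally unimodular with $m$ independent rows. There are $\nu\le12m$ vectors $d_1,\dots,d_\nu\in\R^m$, depending only on $A$, such that the following holds for all $b$ and $c$ satisfying Assumption~\ref{as}.
\begin{enumerate}
\item Draw $t$ distinct indices $s$ at random. For each, take any maximizer and any minimizer of $ud_s$ over $\U$. In expectation, the columns that these $2t$ solutions do not $\frac12$-cover form at most $2\nu^2/(t+2)$ distinct vectors.
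\item For all $K\ge2$ and $k\ge1$, some $k$ optimal dual solutions $\frac1K$-cover all the columns, except for copies of $O(m^2/(kK))$ distinct vectors.
\end{enumerate}
\end{theorem}

Equal columns have to be counted once, since a missed column can be duplicated at will.

The columns of a totally unimodular matrix represent a \emph{regular} matroid. We use the following known facts, for which \citet{oxley2011} is a general reference.
\begin{description}
\item[(M1)] Minors of regular matroids are regular. A simple regular matroid of rank $r$ has at most $\binom{r+1}2$ elements \citep{heller1957}. A simple cographic matroid of rank $r\ge2$ has at most $3r-3$ elements.
\item[(M2)] Two real representations of a regular matroid differ by a linear isomorphism and a rescaling of the vectors \citep{brylawski1976}.
\item[(M3)] A matroid is regular if and only if it is built by 1-, 2- and 3-sums from graphic matroids, cographic matroids and copies of $R_{10}$, which has rank 5 and 10 elements \citep{seymour1980}.
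\end{description}
In a $(\lambda+1)$-sum, two binary matroids $M_1,M_2$ of ranks $r_1,r_2$ share a set $T$ of rank $\lambda$. This set is empty, a single element or a triangle. The two binary representations are placed in subspaces that intersect in the span of $T$, and $T$ is then deleted. The sum has rank $r_1+r_2-\lambda$. It is required that $T$ contains no cocircuit of either part and that neither part is too small. These requirements persist when elements are added without raising the rank.

A \textbf{clique of order $q$} in a matroid is a restriction isomorphic to the cycle matroid of the complete graph on $q\ge2$ nodes. Completing graphic parts into cliques is also how maximal unimodular systems arise in \citet{danilov1999}.

\begin{lemma}[Cover by cliques]\label{le:cover}
Every regular matroid $M$ of rank $r$ is a restriction of a regular matroid $M'$ of rank $r$ with the following property. There are cliques of $M'$, of total order at most $12r$, such that each element of $M$ is a loop, belongs to one of them, or is parallel to an element of one of them.
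\end{lemma}

\begin{proof}
Let $\varphi(0)=0$, $\varphi(1)=2$, $\varphi(2)=6$ and $\varphi(r)=12(r-2)$ for $r\ge3$. We obtain total order at most $\varphi(r)$ by induction on the construction in (M3). Rank zero is trivial.

A graphic matroid of rank $r$ comes from a connected graph on $r+1$ nodes. Adding the missing edges gives one clique of order $r+1\le\varphi(r)$. This includes all matroids of rank one. For a cographic matroid of rank $r\ge2$, and for $R_{10}$, use one clique of order 2 per parallel class. The total order is at most $6r-6\le\varphi(r)$ and $20\le\varphi(5)$, respectively.

Now let $M$ be a $(\lambda+1)$-sum of $M_1$ and $M_2$ along $T$, and let $M'_1,M'_2$ be given by induction. Add to $M'_1$ a parallel copy of each element of $T$, and let $M'$ be its sum with $M'_2$ along $T$. By (M3), $M'$ is regular. It has rank $r=r_1+r_2-\lambda$ and contains $M$. With the copies in place of $T$, it also contains $M'_1$ and $M'_2$, and hence their cliques.

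If one part has rank $\lambda$, all its non-loop elements are in $T$ or parallel to elements of $T$, and the cliques of the other part suffice. Otherwise $r>\max\{r_1,r_2\}$ and we keep both collections. It remains to check that $\varphi(r_1)+\varphi(r_2)\le\varphi(r)$. If $r_1,r_2\ge3$, this follows from $\lambda\le2$. If $r_1\le2<r_2$, or symmetrically, it follows from $\varphi(r)\ge\varphi(r_2)+12$. If $r_1=r_2=1$, it reads $4\le6$. In the other cases the left side is at most $12$ and $r\ge3$.
\end{proof}

Apply the lemma to the matroid of $A$. By (M2), $M'$ has a representation in $\R^m$ that extends the columns of $A$. By (M2) again, a clique of order $q$ is represented by nonzero multiples of the differences $w_j-w_i$ of affinely independent points $w_1,\dots,w_q\in\R^m$. For this clique define
$$\delta(i,j)=\max_{u\in\U}u(w_j-w_i).$$
This function is finite, vanishes when $i=j$ and satisfies the triangle inequality. The next lemma says that the rest of the linear program imposes nothing more on the clique.

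\begin{lemma}[Potentials extend to dual solutions]\label{le:extend}
For every potential $p$ of $\delta$, there is $u\in\U$ with $u(w_j-w_i)=p_j-p_i$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $W$ be the span of the differences, and let $\psi$ be the linear form on $W$ with $\psi(w_j-w_i)=p_j-p_i$. Write \eqref{eq:U} as a list of inequalities $uv_l\le\gamma_l$, where each $v_l$ is a column of $A$ or its opposite. By Farkas' lemma, $\psi$ extends to an element of $\U$ if and only if
\begin{equation}\label{eq:farkas}
\psi\Big(\sum_l\mu_lv_l\Big)\le\sum_l\mu_l\gamma_l
\end{equation}
for every extreme ray $\mu$ of the cone $\{\mu\ge0:\sum_l\mu_lv_l\in W\}$.

Fix such a ray and put $v=\sum_l\mu_lv_l$. The vectors in the support of $\mu$ form a minimal dependent family modulo $W$. Choose one of them, $v_0$. The others are independent modulo $W$, so their span meets $W$ only in $0$. Contract them in $M'$. This leaves the clique unchanged and maps $v_0$ to a nonzero multiple of the image of $v$. The clique together with $v$ therefore represents a regular matroid of rank $q-1$. The clique already has $\binom q2$ pairwise non-parallel elements. By (M1), $v=\theta(w_j-w_i)$ for some $i,j$ and $\theta\ge0$. Consequently
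$$\psi(v)=\theta(p_j-p_i)\le\theta\,\delta(i,j)=\max_{u\in\U}uv\le\sum_l\mu_l\gamma_l,$$
which is \eqref{eq:farkas}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tu}]
Give each clique its own set of nodes, so that there are $\nu\le12m$ nodes. A zero column has a constant reduced cost and is always covered. Assign every other column to a clique in which $a_e=\theta_e(w_j-w_i)$ with $\theta_e>0$, treating equal columns alike. Represent it by an arc from $i$ to $j$ of length $\ell_e=c_e/\theta_e$. Dual feasibility gives $\ell_e\ge\delta(i,j)$, so each clique is now a distance system. Moreover
$$R_e=\theta_e\rho_e,\qquad\text{and}\qquad r_e(u)=\theta_e\sigma_e(p)\ \text{ when $u$ extends $p$.}$$

For a node $s$, let $d_s=\sum_j(w_j-w_s)$, where $j$ runs over its clique. On $\U$ each term satisfies
$$-\delta(j,s)\le u(w_j-w_s)\le\delta(s,j).$$
By Lemma~\ref{le:extend}, applied to $p^s$ and to $q^s$, the upper bounds can all be attained together, and so can the lower bounds. Hence every maximizer of $ud_s$ extends $p^s$, and every minimizer extends $q^s$. These two solutions $\frac12$-cover the columns of each link served by $s$.

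The columns on one link are positive multiples of each other with entries in $\{0,\pm1\}$, so they are equal. The first claim follows by summing Corollary~\ref{cor:sample} over the nodes. The second follows from Property~\ref{pr:avg}.
\end{proof}

The vectors $d_s$ can be computed in advance, since the decomposition (M3) can be found in polynomial time \citep{truemper1990}. Each dual solution then costs one linear program over $\U$, as in \citet{claus2022}.

\section{Relaxations that are not ideal}
\label{sec:nonideal}

For an arbitrary relaxation, $R_e$ is the best reduced cost that an optimal dual solution can give to $e$. \citet{claus2022} suggest in their conclusion to study how to obtain it. The next theorem applies to generalized assignment, to flows with gains and to fractional matchings. Its constants do not depend on the coefficients.

\begin{theorem}[Two nonzero entries per column]\label{th:two}
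Suppose that Assumption~\ref{as} holds and that each column of $A$ has at most two nonzero entries. For every $k\ge2$, some $k$ optimal dual solutions $\frac1{12}$-cover all the columns, except for those supported on one of at most $16m^2/k$ pairs of rows.
\end{theorem}

\begin{proof}
Delete redundant rows, and substitute the coordinates of $u$ that are constant on $\U$. Rescale each other coordinate affinely so that its range on $\U$ is $[-1,1]$. Write the equations of \eqref{eq:U} as pairs of inequalities. Each inequality takes the form
$$r(u)=\gamma-\alpha\varepsilon u_i-\beta\eta u_j\ge0,\qquad \alpha\ge\beta\ge0,\quad \varepsilon,\eta\in\{-1,1\}.$$
Some point of $\U$ has $\varepsilon u_i=1$, so $\gamma\ge\alpha-\beta$.

If $\beta=0$, then $r\le2\gamma$ on $\U$, and $r(u/3)\ge2\gamma/3$ whenever $\|u\|_\infty\le1$. All our solutions will have the form $u/3$, so these inequalities hold and their columns are covered.

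If $\beta>0$, put $r'(u)=2\gamma-\alpha(\varepsilon u_i+\eta u_j)$. When $\|u\|_\infty\le1$ we have $|(\alpha-\beta)u_j|\le\gamma$, which gives
\begin{equation}\label{eq:sandwich}
r(u)\le r'(u)\le3\,r(u/3).
\end{equation}
We now double the variables, as in \citet{hochbaum1993}. Create nodes $(i,+)$ and $(i,-)$ for each coordinate. For each inequality with $\beta>0$, create an arc $f$ from $(j,-\eta)$ to $(i,\varepsilon)$ and an arc $f'$ from $(i,-\varepsilon)$ to $(j,\eta)$, both of length $2\gamma/\alpha$. Take $\delta=\min\{d,2\}$.

Given a potential $p$, define $u_i=(p_{i,+}-p_{i,-})/2\in[-1,1]$. Then $r'(u)=\frac\alpha2(\sigma_f(p)+\sigma_{f'}(p))$. By \eqref{eq:sandwich}, $u/3\in\U$ and
$$r(u/3)\ge\tfrac\alpha6\,\sigma_f(p).$$
Conversely, given $u\in\U$, put $p_{i,\pm}=\pm u_i$. Both $f$ and $f'$ have slack $r'(u)/\alpha\ge r(u)/\alpha\ge0$, and the entries of $p$ differ by at most $2$. So $p$ is a potential, and $\max_\U r\le\alpha\rho_f$.

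Thus a node serving the link of $f$ yields a solution with $r\ge\frac1{12}\max_\U r$. Each link determines a pair of rows. Apply Corollary~\ref{cor:sample} with $\nu\le2m$ and $t=\min\{\nu,\lfloor k/2\rfloor\}$.
\end{proof}

\begin{corollary}[Side constraints]\label{cor:side}
Suppose that Assumption~\ref{as} holds, and that deleting $h\ge1$ rows of $A$ leaves a matrix $A'$ as in Theorem~\ref{th:tu} or~\ref{th:two}. Then the families given by that theorem exist with the covering ratio divided by $h+1$. The exceptional columns are counted in $A'$.
\end{corollary}

\begin{proof}
We may assume that the rows are independent. Let $\Lambda$ be the projection of $\U$ on the multipliers of the $h$ rows, and let $\lambda^\circ$ be its centroid. By the Minkowski--Radon theorem, $\lambda^\circ-(\lambda-\lambda^\circ)/h\in\Lambda$ for all $\lambda\in\Lambda$. So for each $u\in\U$ there is $u'\in\U$ such that $(u+hu')/(h+1)$ projects to $\lambda^\circ$. On the slice of $\U$ above $\lambda^\circ$, the maximum of $r_e$ is therefore at least $R_e/(h+1)$. This slice is a nonempty polytope of the form \eqref{eq:U} for $A'$ with modified costs, and the two proofs use nothing else about $\U$.
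\end{proof}

Some hypothesis on the matrix is needed. Neither idealness nor three nonzero entries per column is enough, whatever the constant.

\begin{property}[No guarantee for all ideal formulations]\label{pr:ideal}
Let $1\le K\le n-3$. There is an ideal formulation with fewer than $4n$ rows, at most three nonzero entries per column, and $n(n-1)$ distinct columns of which each optimal dual solution $\frac1K$-covers at most $Kn$.
\end{property}

\begin{proof}
Take nonnegative variables $x_{ij}$ and $y_j$, $1\le i,j\le n$, with
$$\sum_jx_{ij}=1,\qquad y_j+\sum_{i\ne j}x_{ij}=1,\qquad x_{ii}=x_{i+1,i+1},\qquad y_j=y_{j+1}.$$
Summing the equations gives $y_j=x_{11}$. By Birkhoff's theorem, the feasible matrices $x$ form the convex hull of the identity and the derangements. Give cost $1$ to $x_{1j}$ for $j\ne1$, and cost $0$ to everything else. Then $z^*=0$ and every derangement costs $1$, so $R_{ij}=1$ for $i\ne j$.

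In an optimal dual solution, the reduced costs along a derangement sum to at most $1$. A matching of at most $n-2$ off-diagonal pairs extends to a derangement. So the off-diagonal pairs of reduced cost at least $1/K$ contain no matching of size above $K$. By K\H{o}nig's theorem there are at most $Kn$ of them.
\end{proof}

\section{Worst case lower bounds}
\label{sec:lower}

A propagator need not take all its dual solutions from the initial linear program. It can re-solve once values are gone, and this can help a great deal. In Example~\ref{ex:claus} with $\overline Z=0$, a first dual solution removes the values with $i<j$. Only the identity then remains feasible, and a second dual solution achieves AC. We therefore prove the lower bounds for \WAD{} in a model that allows re-solving.

\begin{definition}[Round of filtering]
In a \textbf{round}, the propagator chooses a number $w$ and numbers $r_e\ge0$ for the current values, such that every assignment $M$ within the current domains satisfies
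$$c(M)\ge w+\sum_{e\in M}r_e.$$
It then removes all values with $w+r_e>\overline Z$.
\end{definition}

Any feasible dual solution, optimal or not, of any linear relaxation of the current assignments defines a round. Auxiliary variables are allowed. A value that lies in no assignment can be given an arbitrary $r_e$, so filtering without costs is included. A consistent value is never removed, and hence $z^*$ does not change.

\begin{lemma}\label{le:round}
If an assignment $M$ of the current domains contains $h\ge1$ values removed in the same round, then $c(M)>z^*+h\Delta$.
\end{lemma}

\begin{proof}
We have $w\le z^*$, so $c(M)>w+h(\overline Z-w)\ge z^*+h\Delta$.
\end{proof}

We describe instances by their residual graphs. The values $ii$ cost $0$, each arc is a value whose cost is its length, and $\overline Z=\Delta=1$.

\begin{theorem}[The factor two is optimal]\label{th:half}
There is a constant $C$ such that, for all large $n$, some instance of \WAD{} has at least $n^2/13$ values with $R_e=2\Delta>0$, while any $k$ rounds remove at most $Ckn$ values.
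\end{theorem}

\begin{proof}
Let $p=\lfloor(n-1)/2\rfloor$. For a bipartite graph $H$ with sides $P,Q$ of size $p$, let $\beta(t)$ be the largest number of common neighbors of $t$ vertices of $P$. Choose $H$ with at least $p^2/3$ edges, no vertex of degree $p$, and $\sum_{t=1}^p\beta(t)=O(p)$. A random graph will do (Lemma~\ref{le:random} in the Annex).

The residual graph has nodes $P\cup Q\cup\{o\}$, and one isolated node if $n$ is even. For $i\in P$ and $j\in Q$, it has arcs $i\to o$ and $o\to j$ of length $0$. If $ij\in H$, it has a \emph{forward} arc $i\to j$ of length $0$. Otherwise it has a \emph{backward} arc $j\to i$ of length $1$.

The cycles $i\to o\to j\to i$ show that all backward arcs and all arcs at $o$ are consistent. Now take a forward arc $i\to j$. A cycle through it leaves $j$ by a backward arc and enters $i$ by a backward arc. These two arcs differ, because $j\to i$ is absent. A cycle $i\to j\to i'\to o\to j'\to i$ exists, so $R_{ij}=2$.

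Consider any round. Let $I_i\subseteq N_H(i)$ be the set of heads of the forward arcs out of $i$ that it removes. We claim that for $i\ne i'$,
$$I_i\subseteq N_H(i')\quad\text{or}\quad I_{i'}\subseteq N_H(i).$$
If not, pick $j\in I_i\setminus N_H(i')$ and $j'\in I_{i'}\setminus N_H(i)$. The cycle $i\to j\to i'\to j'\to i$ is present at the start of the round. It has length $2$ and contains two removed values, which contradicts Lemma~\ref{le:round}.

Let $P_i=\{i'\in P:I_i\subseteq N_H(i')\}$, which contains $i$. By the claim, among any $t$ vertices of $P$ one has $|P_i|\ge(t+1)/2$. Order $P$ by increasing $|P_i|$. The $t$-th vertex then has $|I_i|\le\beta(|P_i|)\le\beta(\lceil t/2\rceil)$. So the round removes at most $2\sum_t\beta(t)=O(n)$ values.
\end{proof}

On this instance, $\Omega(n)$ dual solutions are needed to remove any fixed fraction of the inconsistent values. In particular, $\frac12$ cannot be replaced by a larger constant in Theorems~\ref{th:wad} and~\ref{th:tu}. From the factor two onwards, their bound has the right order in all three parameters.

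\begin{theorem}[The optimal trade-off]\label{th:rate}
Let $L(n,k,K)$ be the number of $K$-inconsistent values left by the best sequence of $k$ rounds, in the worst instance of \WAD{} with $n$ variables. If $K\ge2$ and $1\le k\le n/(10K^2)$, then
$$\frac{n^2}{6kK}\ \le\ L(n,k,K)\ \le\ \frac{16n^2}{kK}.$$
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:wad}, since a dual solution remains valid when domains shrink.

For the lower bound, let $\kappa=\lfloor K\rfloor$ and $p=n-\kappa$. Place the nodes $1,\dots,p$ on a line. Add \emph{steps} $i\to i+1$ of length $0$ and their reverses, of length $1$. Through the other $\kappa$ nodes, add a return path from $p$ to $1$ made of $\kappa+1$ arcs of length $1$, and their reverses, of length $0$. All these arcs lie on cycles of length $1$, so they are never removed. Finally, add a \emph{chord} $i\to j$ of length $0$ for all $i+\kappa+1\le j\le p$.

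Chords are $K$-inconsistent. Indeed, a simple path from $j$ to $i$ either follows the whole return path from $p$ to $1$, or moves down the line only by reversed steps. In both cases its length is at least $\kappa+1$.

Identify a chord with the interval of steps that it spans. Any $\kappa+1$ disjoint chords can be completed, by steps and the return path, into a cycle of length $\kappa+1$. By Lemma~\ref{le:round} they are not all removed in the same round. A family of intervals with no $\kappa+1$ disjoint members can be pierced by $\kappa$ points. Hence, after $k$ rounds, there are $k\kappa$ steps such that each removed chord spans one of them.

These steps cut the line into $h=k\kappa+1$ blocks, and all chords inside a block survive. A block of $y$ nodes contains at least $\frac12\max\{0,y-\kappa-1\}^2$ chords. Since $\kappa\ge2$ and $k\kappa^2\le n/10$, we have
$$h\le1.5\,k\kappa,\qquad h(\kappa+1)\le0.225\,n,\qquad p\ge0.95\,n.$$
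By convexity, the number of surviving chords is at least
$$\frac{(p-h(\kappa+1))^2}{2h}\ \ge\ \frac{(0.725\,n)^2}{3k\kappa}\ \ge\ \frac{n^2}{6kK}.$$
\end{proof}

The upper bound says nothing about an instance that starts with fewer than $n^2/(kK)$ values, and this cannot be avoided. Keep only the chords spanning at most $D$ steps, where $2K\le D\le n/2$. There are $\Theta(nD)$ of them, and a round removes at most $KD^2$.

\section{Application to arc-consistency for \WAD}
\label{sec:algo}

The algorithms of \citet{regin2002} and \citet{sellmann2002} run up to $n$ shortest path computations on the residual graph. By Theorem~\ref{th:wad}, the first few computations already rule out most of the $2$-inconsistent values. If these are deleted at once, the later computations become cheaper.

\begin{algorithm}[H]
\caption{AnytimeAC}\label{algo}
\begin{algorithmic}[1]
\STATE Build the residual graph $G$ from an optimal primal-dual pair
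\STATE $\Delta=\overline Z-z^*$ and $T=2\Delta+1$
\FOR{each node $s$, in uniformly random order}
  \STATE Compute $\delta(s,\cdot)$ and $\delta(\cdot,s)$ in the current $G$, where $\delta=\min\{d,T\}$
  \FOR{each arc $ij$ of $G$}
    \IF{$\ell_{ij}+\max\{\delta(s,i)-\delta(s,j),\ \delta(j,s)-\delta(i,s)\}>\Delta$}
      \STATE Delete $ij$ from $G$ and $j$ from $D(X_i)$
    \ENDIF
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Recall that $N_K$ is the number of values with $R_e\le K\Delta$. Assumption~\ref{as} is not needed here, and we set $R_e=\infty$ for a value in no assignment.

\begin{theorem}[Complexity of arc-consistency]\label{th:algo}
Algorithm~\ref{algo} removes only inconsistent values and achieves AC when it ends. After $t$ iterations, each domain contains in expectation at most $2n/(t+2)$ values that are $2$-inconsistent. Given an optimal primal-dual pair, the expected running time is $O(n^2\log n+nN_2)$.
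\end{theorem}

\begin{proof}
The test compares $\Delta$ with the slacks of $p^s$ and $q^s$ in the current graph. Along a cycle, the slacks of a potential are nonnegative and sum to its length. So no arc of a cycle of length at most $\Delta$ is ever deleted.

Deletions only increase distances. At all times, a remaining arc therefore has range $\rho_{ij}\ge\min\{R_{ij},T\}$. When $s=j$, its slack in $p^s$ equals its range. Hence every inconsistent value is deleted.

Fix $i$, and let $F_t$ be the set of heads of the $2$-inconsistent arcs out of $i$ that remain after $t$ iterations. These arcs have range above $2\Delta$, so each is deleted if the next node serves it. By Property~\ref{pr:tournament}, applied in the current graph, Lemma~\ref{le:sample} gives $\E|F_t|\le2n/(t+2)$.

After $t$ iterations, $G$ thus has in expectation at most $N_2+2n^2/(t+2)$ arcs. With Dijkstra's algorithm and Fibonacci heaps, an iteration takes $O(n\log n)$ time plus constant time per arc. Summing over $t<n$ gives the bound.
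\end{proof}

The same proof applies to the global cardinality constraint with costs, on $n$ variables whose domains lie in a set of size $q\le n$. An unused pair is consistent exactly when its arc lies on a residual cycle of length at most $\Delta$ \citep{regin2002}. Orient the network so that these arcs end at the $q$ value nodes, and draw $s$ among those nodes only. There are $O(n)$ other arcs. Lemma~\ref{le:sample} with $\nu=q$ gives expected time $O(q(N_2+n\log n))$.

The factor two is again a natural limit, by a standard reduction \citep{pachocki2018}. Orient a tripartite graph cyclically, give its arcs length $1$, and take $\Delta=3$. If it has no triangle, all cycles have length at least $6$, so $N_K=n$ for every $K<2$. Replacing $N_2$ by such an $N_K$ in Theorem~\ref{th:algo} would detect triangles in near-quadratic time.

\section*{Conclusion}

Exact reduced costs can require $\Omega(n)$ dual solutions even for a fixed fraction of the values, and re-solving does not change this. Half of the exact reduced costs are much easier to obtain. In any totally unimodular formulation, $k$ dual solutions provide them for all but $O(m^2/k)$ distinct columns. For \WAD, a random choice made in advance is optimal in the worst case, up to a constant factor.

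Three questions remain. Removing \emph{all} the $K$-inconsistent values of \WAD{} can take $\Omega(n/K^2)$ rounds by Theorem~\ref{th:rate}, and averaging a complete family does it in $\lceil n/\lfloor K\rfloor\rceil$ rounds; we have not determined the dependence on $K$. We also do not know whether Theorem~\ref{th:tu} has an analogue for integral non-bipartite matchings. Finally, Algorithm~\ref{algo} has not been evaluated experimentally.

\section*{Annex}

\begin{lemma}\label{le:random}
Let $H$ be a random bipartite graph with sides $P,Q$ of size $p$, where each edge is present independently with probability $1/2$. With probability tending to $1$, $H$ has at least $p^2/3$ edges, no vertex of degree $p$, and $\sum_{t=1}^p\beta(t)=O(p)$.
\end{lemma}

\begin{proof}
The first two claims follow from Chernoff's bound. Logarithms are in base 2. Put $t_0=\lfloor\frac12\log p\rfloor$ and $t_1=\lceil3\log p\rceil$.

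For $t\le t_0$, the number of common neighbors of $t$ vertices on one side is binomial with mean $p2^{-t}\ge\sqrt p$. It exceeds twice its mean with probability at most $e^{-\sqrt p/3}$. By a union bound we may assume that all such sets, on either side, have at most $2p2^{-t}$ common neighbors. We may also assume that $H$ contains no $K_{t_1,t_1}$, because $p^{2t_1}2^{-t_1^2}\to0$.

It follows that $\beta(t)\le2p2^{-t}$ for $t\le t_0$, that $\beta(t)\le4\sqrt p$ for $t\ge t_0$, and that $\beta(t)<t_1$ for $t\ge t_1$. The terms with $t\le4\sqrt p$ therefore sum to at most $2p+O(\sqrt p\log p)$.

Let $t>4\sqrt p$. Some $\beta(t)$ vertices of $Q$ have at least $t$ common neighbors. This forces $\beta(t)<t_0$, and then $t\le2p2^{-\beta(t)}$. The remaining terms sum to at most $\sum_{t\le p}\log(2p/t)=O(p)$.
\end{proof}

\end{document}
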